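# On the Entropy Cost of Nesting Monte Carlo Estimators

Claude

*Autonomous unpublished manuscript*

## Abstract

A nested expectation with a Lipschitz outer function can be estimated at the standard Monte Carlo (MC) rate when its outer variable takes finitely many values. We ask which property of that variable's distribution is responsible, and show that it is the Shannon entropy. For every outer distribution and every budget $T$, the minimax root mean squared error is, up to absolute constants, $(1+H_T)/\sqrt T$, where $H_T$ is the entropy computed with each log-probability truncated at $\log T$. The MC rate is therefore attainable exactly when the entropy is finite. We also determine the minimax error for every discrete outer distribution at every fixed depth of nesting. It is governed by a recursively reweighted entropy, under which the contributions of independent levels multiply. The upper bounds use sample sizes fixed in advance, while the lower bounds hold for all adaptive algorithms.

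## 1 Introduction

Nested expectations $I=\mathbb E[f(y,\mathbb E[\phi(y,z)\mid y])]$ arise in risk measurement, in decision analysis, and in probabilistic programs that query other programs. Rainforth et al. (2018) analyzed the estimator that replaces each expectation by a sample average. For Lipschitz $f$, its mean squared error (MSE) with $T$ samples is $O(T^{-1/2})$. They also identified special cases in which the usual $O(1/T)$ can be recovered.

Only one of these cases restricts the distribution rather than the function: their Theorem 4 assumes that $y$ takes finitely many values. It hides the number of values $C$ in a constant, and the MSE of its estimator can grow linearly in $C$. It thus gives no guidance when $y$ is a Poisson count or a string of a hundred bits. This suggests a question: *which outer distributions permit the MC rate for all Lipschitz $f$, and how does the best possible error depend on the distribution?*

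We show that the best root mean squared error (RMSE) is of order

$$\frac{1+\mathbb E\min\{\log(1/p(y)),\ \log T\}}{\sqrt T},$$

where $p(y)$ is the probability of the value $y$. The dividing line is finite entropy, and the optimal dependence of the MSE on $C$ is $\log^2C$. One estimator achieves this error for every distribution without being told the distribution.

We then treat $D$ levels of nesting. Finite joint entropy no longer suffices, and we identify the quantity that replaces it. As one consequence, the worst-case cost of RMSE $\varepsilon$ at fixed depth $D$ is of order $\varepsilon^{-2}\log^{2D}(1/\varepsilon)$.

### 1.1 Related Work

Multilevel MC (Heinrich, 2001; Giles, 2008) estimates a singly nested Lipschitz expectation at cost $O(\varepsilon^{-2}\log^2(1/\varepsilon))$, and further regularity removes the logarithms (Giles and Goda, 2019). For repeated nesting, Syed and Wang (2023) obtain cost $O(\varepsilon^{-2})$ for smooth functions and $O(\varepsilon^{-2-\delta})$, in mean absolute error, for Lipschitz ones. Sun et al. (2026) derandomize their method and give a quantum version. None of these bounds exploits atoms in the outer distribution. Discrete outer variables are considered by Lee and Glynn (2003) for distribution functions, and Baharav et al. (2022) study smooth functions of finitely many means.

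Sharp logarithmic factors for a single nesting, in the worst case over outer distributions, are studied by Dewasurendra (2026a,b) and Nguyen (2027), following work of Lee and Valiant (2021) on mixtures of coins. We know Dewasurendra's preprints through Nguyen's account, and claim no novelty for the atomless, singly nested case of our results. To our knowledge, the dependence on the outer distribution is new at every depth.

Our estimator samples the terms of a telescoping sum at random, as in Rhee and Glynn (2015). It is also close to precision sampling (Andoni et al., 2011), which estimates a sum of $n$ equally weighted numbers from approximations of chosen accuracy with a $\log n$ overhead. The lower bound in that work lets an adversary choose the approximation errors. It does not apply to MC errors, which can cancel when averaged. Our lower bound uses moment-matched priors (Lepski et al., 1999; Cai and Low, 2011) and a multi-stage form of the coupling of interactive systems due to Maurer et al. (2007). Its new ingredient is an exact encoding that passes from one level of nesting to the next.

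## 2 Problem Formulation

Let $p$ be the joint law of the outer variables $y^{(0)},\dots,y^{(D-1)}$, which for now are discrete. Their histories of positive probability form a tree of depth $D$. For a node $c$ with parent $v$, written $c\prec v$, let $p_c$ be its probability given $v$. Each such node carries a *link* $f_c:\mathbb R\to\mathbb R$, which is the function $f_k(y^{(0:k)},\cdot)$ of Rainforth et al. (2018). Define

$$\gamma_c=\mathbb E[\phi\mid c]\quad\text{at a leaf},\qquad \gamma_v=\sum_{c\prec v}p_c\,f_c(\gamma_c)\quad\text{elsewhere},\qquad I=\gamma_{\rm root}.$$

We assume that every link is 1-Lipschitz with $f_c(0)=0$, and that

$$\mathbb E[\phi^2\mid c]\le1\quad\text{at every leaf}.\tag{1}$$

The condition $f_c(0)=0$ only removes known offsets. These assumptions give $|\gamma_v|\le1$ at every node.

An algorithm knows $p$ and the links, but not the conditional laws of $\phi$. It repeatedly chooses a leaf and receives a fresh sample of $\phi$ at that leaf. Its choices and its stopping time may be randomized and adaptive. It has budget $T$, an integer with $T\ge2$, if its expected number of samples is at most $T$ under all admissible laws. We study the minimax error

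$$e_T(p)=\sup_{\text{links}}\ \inf_{\text{algorithms}}\ \sup_{\text{laws of }\phi}\ \big(\mathbb E[(\hat I-I)^2]\big)^{1/2}.$$

For $D=1$ we write $y=y^{(0)}$ and allow $p$ to be any law on a standard Borel space, with $p(y)$ denoting the mass of $\{y\}$. We set

$$\ell_T(y)=1+\min\{\log(1/p(y)),\log T\},\qquad H(p)=\mathbb E[\log(1/p(y))].$$

Thus $H(p)=\infty$ unless $p$ is discrete. The symbols $\lesssim$ and $\asymp$ hide constants that depend only on $D$, unless stated otherwise.

## 3 Optimal Convergence Rates

We first explain informally why entropy should appear. To reach accuracy $\varepsilon$, multilevel MC computes inner estimates of accuracy $2^{-m}$ for roughly $\varepsilon^{-2}4^{-m}$ outer samples, at each level $m\le\log_2(1/\varepsilon)$. For a given budget, its RMSE is proportional to the number of levels.

A value $y$ is drawn repeatedly at every level with $4^m\ll p(y)\varepsilon^{-2}$. For that value, all of these levels can be replaced by a single inner estimate. Only about $\log(1/p(y))$ levels remain, and the average of this number is the entropy. Our first result shows that this saving can be realized and that no algorithm can save more.

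**Theorem 1.** *Let $D=1$. For every law $p$ and every $T$,*

$$e_T(p)\asymp\frac{\mathbb E[\ell_T(y)]}{\sqrt T}.$$

*The upper bound is attained by an estimator that accesses $p$ only by drawing $T$ outer samples and testing them for equality.*

*Proof.* See Appendices A and C. ∎

### 3.1 Minimum Entropy Requirements

We can now give the exact condition for the MC rate. Theorem 1 of Rainforth et al. (2018) assumes only that $\phi\in L^2$, which lets the noise concentrate on rare values of $y$. We therefore also consider the minimax error $\bar e_T(p)$ obtained when (1) is weakened to $\mathbb E[\phi^2]\le1$.

**Theorem 2.** *Let $D=1$.*

*(a) We have $e_T(p)=O(T^{-1/2})$ if and only if $H(p)<\infty$. If $H(p)=\infty$, there is one function $f(y,\cdot)$, not depending on $T$, whose minimax error multiplied by $\sqrt T$ tends to infinity.*

*(b) For every discrete $p$ and every $T$, we have $\bar e_T(p)\asymp(\mathbb E[\ell_T(y)^2]/T)^{1/2}$. Hence $\bar e_T(p)=O(T^{-1/2})$ if and only if $\mathbb E[\log^2p(y)]<\infty$.*

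*Proof.* Both equivalences follow from the corresponding rates by monotone convergence. For the remaining claims, see Appendices A and C. ∎

### 3.2 Repeated Nesting and Nested Entropy

With several levels, some branches are harder to evaluate than others. The relevant entropy at a node is that of its children after each has been reweighted by its difficulty. Set $A_v=1$ at the leaves, and elsewhere define

$$\bar A_v=\sum_{c\prec v}p_cA_c,\qquad Q_c=\frac{p_cA_c}{\bar A_v},\qquad A_v=\sum_{c\prec v}p_cA_c\Big(1+\min\Big\{\log\frac1{Q_c},\log T\Big\}\Big).\tag{2}$$

We call $\mathcal H_T(p)=A_{\rm root}$ the *nested entropy* at budget $T$. For $D=1$ it equals $\mathbb E[\ell_T(y)]$. Removing the truncation gives the recursion $A_v=\bar A_v(1+H(Q))$, with $A_v=\infty$ whenever $\bar A_v=\infty$. We write $\mathcal H_\infty(p)$ for its value at the root.

**Theorem 3.** *For every $D\ge1$, every discrete law $p$ and every $T$,*

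$$e_T(p)\asymp\frac{\mathcal H_T(p)}{\sqrt T}.$$

*The upper bound is attained with all sample sizes chosen before any value of $\phi$ is observed. The lower bound holds even for $\phi\in\{-1,1\}$ and for mean absolute error. Moreover, $e_T(p)=O(T^{-1/2})$ if and only if $\mathcal H_\infty(p)<\infty$.*

*Proof.* See Appendix A for the upper bound, Appendices B and C for the lower bound, and Appendix D for the last claim. ∎

## 4 Special Cases

### 4.1 Finitely Many Values of $y$

If $y$ takes $C$ values, the optimal MSE is $O((1+\log C)^2/T)$. This is sharp for the uniform law when $T\ge C$.

For comparison, the finite-support estimator of Rainforth et al. (2018) uses $T/C$ inner samples at each value. If $f(y,u)=|u|$ and $\phi$ is a fair sign, its squared bias is of order $C/T$. Its dependence on $C$ can therefore be improved exponentially.

### 4.2 Countably Many Values of $y$

Poisson, geometric and power-law distributions all have finite entropy, so all permit the MC rate. To see the transition, take $p(n)\propto n^{-1}(\log n)^{-1-\alpha}$ for $n\ge2$. Then, with constants depending on $\alpha$ and for large $T$,

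$$\sqrt T\,e_T(p)\asymp\begin{cases}1,&\alpha>1,\\ \log\log T,&\alpha=1,\\ (\log T)^{1-\alpha},&0<\alpha<1.\end{cases}$$

### 4.3 Independent Levels

If the outer variables are independent, then $A_c$ is constant among siblings and $Q_c=p_c$. Consequently

$$e_T(p)\asymp\frac1{\sqrt T}\prod_{k=0}^{D-1}\mathbb E\big[\ell_T(y^{(k)})\big],$$

where each factor uses the marginal law of $y^{(k)}$.

We always have $\mathcal H_T(p)\le(1+\log T)^D$, with equality for independent variables that are uniform on $T$ points. The worst-case cost over discrete laws is therefore $\Theta(\varepsilon^{-2}\log^{2D}(1/\varepsilon))$. The lower bound also holds for independent uniform variables on $[0,1]$, by restricting to problems that are constant on a grid. In particular, the Lipschitz bound of Syed and Wang (2023) cannot be improved to $O(\varepsilon^{-2})$.

### 4.4 Dependent Levels

Let $\iota_k=-\log p(y^{(k)}\mid y^{(0:k-1)})$, and let $H(p)$ be the joint entropy. Appendix D shows that

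$$1+H(p)\ \le\ \mathcal H_\infty(p)\ \le\ \mathbb E\prod_{k=0}^{D-1}(1+\iota_k).\tag{3}$$

Neither of these simpler quantities characterizes the MC rate. In both examples below, $D=2$ and an integer $n\ge1$ is drawn with probability $2^{-n}$.

First, let $y^{(0)}$ consist of $n$ and $\lceil2^{n/2}\rceil$ fair bits, and let $y^{(1)}$ consist of the same number of further fair bits. The joint entropy is finite. At the root, however, $Q$ gives mass of order $2^{-n/2}$ to each $n$, spread uniformly over the bit strings. Hence $H(Q)=\infty$ and the MC rate is unattainable.

Second, let $y^{(0)}=n$ and let $y^{(1)}$ consist of $\lceil2^n/n^2\rceil$ fair bits. The right side of (3) diverges like $\sum_n1/n$. Yet $\bar A_{\rm root}<\infty$, and $Q_n\asymp n^{-2}$ has finite entropy, so the MC rate is attainable.

## 5 Application to Nested Probabilistic Programs

Knuth and Yao (1976) showed that the least expected number of fair coin flips needed to generate a discrete law $p$ lies between $H(p)/\log2$ and $H(p)/\log2+2$. Theorem 2(a) thus has an operational form. A single nesting permits the MC rate for all Lipschitz links exactly when the outer variable can be generated with finitely many coin flips on average.

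For deeper nesting, suppose that a program generates $y^{(k)}$ from $y^{(0:k-1)}$ using $B_k$ fresh flips. An outcome reached after $B_k$ flips has conditional probability at least $2^{-B_k}$, so $\iota_k\le B_k$. Theorem 3 and (3) give

$$e_T(p)\lesssim T^{-1/2}\ \mathbb E\prod_{k=0}^{D-1}(1+B_k).$$

A finite $D$th moment for the total number of flips is therefore sufficient. The first example of Section 4.4 shows that a finite mean is not.

## 6 Conclusions

We have determined how the optimal error of a Lipschitz nested expectation depends on its outer distribution. For one nesting the answer is a truncated Shannon entropy, and for repeated nesting it is the recursion (2).

These results concern the worst Lipschitz link, and smooth or convex links can be easier. For $D\ge2$, our estimator uses the probabilities $p_c$ and only the inner samples are counted. We have not optimized the constants or their dependence on $D$.

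## Appendix A. Proof of the Upper Bounds

### A.1 A Multilevel Estimator for Weighted Sums

Let $(p_c)$ be a countable probability vector, and suppose that we want to estimate $\sum_cp_c\theta_c$. Assume that we can draw estimators $G_{c,m}$ satisfying

$$\mathbb E[(G_{c,m}-\theta_c)^2]\le\sigma_c^24^{-m},\qquad\text{where }\sum_cp_c\sigma_c<\infty.$$

Here $G_{c,0}=0$ is free, and $G_{c,m}$ has expected cost at most $B_c4^m$.

Given $\eta_c,\delta_c>0$, let $m_c$ be the least $m\ge0$ with $2^{-m}\le\eta_c$. Let $b_c\le m_c$ be the least $m\ge0$ with $2^{-m}\le\max\{\eta_c,\delta_c\}$. For $b_c<m\le m_c$, let $\xi_{c,m}$ be Bernoulli with mean $\rho_{c,m}=4^{-m}/\delta_c^2<1$. Define

$$Y=\sum_cp_c\Big[G_{c,b_c}+\sum_{m=b_c+1}^{m_c}\frac{\xi_{c,m}}{\rho_{c,m}}\big(G_{c,m}-G'_{c,m-1}\big)\Big].\tag{4}$$

A prime denotes another copy, and all the variables are independent. A difference is evaluated only when $\xi_{c,m}=1$.

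**Lemma 1.** *Put $n_c=2+\log_2^+(\min\{1,\delta_c\}/\eta_c)$. The MSE and the expected cost of $Y$ are at most, respectively,*

$$2\Big(\sum_cp_c\sigma_c\eta_c\Big)^2+9\sum_cn_c\,p_c^2\sigma_c^2\delta_c^2\qquad\text{and}\qquad4\sum_c\frac{n_cB_c}{\delta_c^2}.$$

*Proof.* The bracket in (4) has $1+m_c-b_c\le n_c$ terms. Its mean telescopes to $\mathbb E[G_{c,m_c}]$, so the bias of $Y$ is at most $\sum_cp_c\sigma_c\eta_c$ in absolute value.

The first term of the bracket has variance at most $\sigma_c^2(\eta_c^2+\delta_c^2)$. Each other term has second moment at most $\sigma_c^2(3\cdot2^{-m})^2/\rho_{c,m}=9\sigma_c^2\delta_c^2$. Independence and the inequality $\sum_c(p_c\sigma_c\eta_c)^2\le(\sum_cp_c\sigma_c\eta_c)^2$ give the MSE bound.

The first term is free if $b_c=0$, and otherwise $4^{b_c}<4/\delta_c^2$. Each other term has expected cost at most $\frac54\rho_{c,m}B_c4^m=\frac54B_c/\delta_c^2$. ∎

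### A.2 The Upper Bound in Theorem 3

We prove the following by induction on the height $h$ of a node $v$, where leaves have height zero.

> For each $r\ge1$ there is a constant $K=K(h,r,D)\ge1$ such that, whenever $T^{-r}\le\varepsilon\le1$, we can estimate $\gamma_v$ with MSE at most $K\varepsilon^2$ and expected cost at most $KA_v^2/\varepsilon^2$.

At a leaf, average $\lceil\varepsilon^{-2}\rceil$ samples. At any other node, apply Lemma 1 to $\theta_c=f_c(\gamma_c)$ with

$$\eta_c=\frac{\varepsilon A_c}{\bar A_v},\qquad\delta_c^2=\frac{\varepsilon^2A_c}{p_cA_v}.$$

Since $A_c\ge1$ and $\bar A_v\le(1+\log T)^D\le T^D$, we have $\eta_c\ge T^{-r-D}$. Every accuracy $2^{-m}$ needed in (4) is therefore at least $T^{-r-D-1}$. For $m\ge1$, let $G_{c,m}$ be $f_c$ applied to the inductive estimator of $\gamma_c$ at that accuracy. We may take $\sigma_c^2=K'$ and $B_c=K'A_c^2$, where $K'=K(h-1,r+D+1,D)$.

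We also have $\delta_c^2/\eta_c^2=\bar A_v/(Q_cA_v)\le1/Q_c$. Allowing constants to depend on $r$, it follows that

$$n_c\lesssim\lambda_c:=1+\min\{\log(1/Q_c),\log T\}.$$

Now $\sum_cp_c\eta_c=\varepsilon$ and $\sum_cp_cA_c\lambda_c=A_v$. Lemma 1 gives

$$\text{MSE}\lesssim\varepsilon^2+\frac{\varepsilon^2}{A_v}\sum_cp_cA_c\lambda_c=2\varepsilon^2,\qquad\text{cost}\lesssim\frac{A_v}{\varepsilon^2}\sum_cp_cA_c\lambda_c=\frac{A_v^2}{\varepsilon^2}.$$

This completes the induction.

At the root, take $r=1$ and $\varepsilon=\sqrt{K/T}\,\mathcal H_T(p)$. If $\varepsilon>1$, return zero instead, which has error at most 1. In both cases the budget is respected and the RMSE is $\lesssim\mathcal H_T(p)/\sqrt T$. No sampling decision depends on a value of $\phi$. ∎

### A.3 The Upper Bound in Theorem 1

Draw $T$ outer samples and let $\hat p$ be their empirical law. Since $|f(y,\gamma_y)|\le1$, replacing $p$ by $\hat p$ changes the target by at most $1/T$ in mean square. Apply Appendix A.2 to $\hat p$. The conditional MSE is $\lesssim(1+H(\hat p))^2/T$.

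For an atom with $p(y)\ge1/T$, concavity gives $\mathbb E[-\hat p(y)\log\hat p(y)]\le-p(y)\log p(y)$. Every other observed value satisfies $-\log\hat p(y)\le\log T$. Hence $\mathbb E[H(\hat p)]\le\mathbb E[\ell_T(y)]$.

Changing one sample changes $H(\hat p)$ by at most $2(1+\log T)/T$. As in Antos and Kontoyiannis (2001), the Efron–Stein inequality gives

$$\operatorname{Var}H(\hat p)\le2(1+\log T)^2/T\le3.$$

Thus $\mathbb E[(1+H(\hat p))^2]\lesssim(\mathbb E[\ell_T(y)])^2$, as required. ∎

### A.4 The Upper Bound in Theorem 2(b)

Write $\ell_c=\ell_T(c)$. For $m\ge1$, let $G_{c,m}$ be $f_c$ applied to a mean of $4^m$ samples. Then Lemma 1 applies with $B_c=1$ and $\sigma_c^2=\mathbb E[\phi^2\mid c]$.

For $\varepsilon\ge1/T$, choose $\eta_c=\varepsilon$ and $\delta_c^2=\varepsilon^2/(p_c\ell_c)$. These choices do not involve the unknown $\sigma_c$, and they give $n_c\lesssim\ell_c$. The MSE is then $\lesssim\varepsilon^2\sum_cp_c\sigma_c^2\le\varepsilon^2$, and the cost is $\lesssim\varepsilon^{-2}\sum_cp_c\ell_c^2$. Take $\varepsilon^2$ to be a sufficiently large constant multiple of $\mathbb E[\ell_T(y)^2]/T$. ∎

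## Appendix B. The Cost of Reading Hidden Digits

The lower bounds hide a string of signs in the base-16 digits of a mean. The sign in position $j$ should take about $256^j$ samples to learn. This appendix makes that precise by simulating the samples while rarely looking at the later signs.

### B.1 Digits and a Decoding Link

For $s\in\{\pm1\}$, let $\nu_s$ put mass $1/4$ on $3s$ and mass $3/4$ on $-s$. Both laws have mean 0 and second moment 3. Define

$$\chi(3)=\chi(-1)=1,\qquad\chi(-3)=\chi(1)=-1,\qquad\chi(0)=0,$$

so that $\chi(x)=s$ when $x\sim\nu_s$. For finitely supported sequences with $x_j\in\{0,\pm1,\pm3\}$, put

$$F\Big(\sum_{j\ge1}16^{-j}x_j\Big)=\frac14\sum_{j\ge1}16^{-j}\chi(x_j).\tag{5}$$

If two sequences first differ at $j$, the arguments differ by at least $(1-\frac6{15})16^{-j}=\frac9{15}16^{-j}$. The values differ by at most $\frac8{15}16^{-j}$. Thus $F$ is well defined and 1-Lipschitz, with $F(0)=0$. Extend it to a 1-Lipschitz function on $\mathbb R$. Every argument in (5) lies in $[-1/5,1/5]$.

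### B.2 Sources and Simulators

A *source* accepts queries from a countable set and answers each with a sign. Query $q$ has a price $t(q)\ge1$. A history $\omega$ is a finite list of queries and answers, with total price $t(\omega)$. The law of a source is the function $P(\omega)$ giving the probability of those answers when those queries are made. A *strategy* chooses queries adaptively, possibly using independent randomness, and stops almost surely.

Fix a finite interval of integers $\mathcal J=\{j_0,\dots,J\}$ and a family of sources $P_s$ indexed by $s\in\{\pm1\}^{\mathcal J}$. A *simulator* is a randomized procedure that answers queries with law $P_s$ and accesses $s$ only by reading coordinates. It pays $256^j$ to read $s_j$. It has *overhead* $K$ if, for every $s$ and every strategy, its expected payment is at most $K$ times the expected total price of the queries.

For $j_0-1\le i\le J$, define

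$$U_i(\omega)=\min\{P_{s'}(\omega):s'_k=s_k\text{ for all }k\le i\},$$

and set $U_{j_0-2}=0$.

**Lemma 2.** *There is a simulator with the following property. For every deterministic strategy, with set of terminal histories $\Omega$, and every $i\in\mathcal J$,*

$$\mathbb P(s_i\text{ is read})=\sum_{\omega\in\Omega}\big(P_s(\omega)-U_{i-1}(\omega)\big).$$

*Proof.* The functions $U_i$ are nondecreasing in $i$, with $U_J=P_s$, and $U_i$ depends only on $s_{\le i}$. Write $\omega qo$ for $\omega$ extended by query $q$ and answer $o$. A sum of minima is at most the minimum of the sums, so

$$\sum_oU_i(\omega qo)\le U_i(\omega).\tag{6}$$

The simulator reads signs in increasing order. It is in state $i$ when it has read exactly $s_{\le i}$, and it starts in state $j_0-1$. In state $i$, given history $\omega$ and query $q$, it answers $o$ with probability

$$\frac{U_i(\omega qo)-U_{i-1}(\omega qo)}{U_i(\omega)-\sum_{o'}U_{i-1}(\omega qo')}.\tag{7}$$

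With the remaining probability it reads $s_{i+1}$ and tries again. By (6), the probabilities (7) sum to at most one, and they sum to exactly one when $i=J$.

We claim that the probability of producing $\omega$ and being in a state at most $i$ is $U_i(\omega)$. This holds for the empty history. Assume that it holds for $\omega$, and consider the attempts to answer $q$ in increasing order of $i$. The probability of reaching the attempt in state $i$ is $U_i(\omega)$ minus the probability of having answered in an earlier state. By induction on $i$, this is the denominator of (7). In particular, an attempt with zero denominator is almost surely not reached. The probability of answering $o$ in state $i$ is then the numerator, and summing over states proves the claim for $\omega qo$.

Taking $i=J$ shows that the answers have law $P_s$. Subtracting the claim for state $i-1$ gives the stated formula. ∎

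### B.3 Regular Sources Have Constant Overhead

Consider sources $\Lambda_x$ indexed by $x\in\{\pm1,\pm3\}^{\mathcal J}$. Each is specified by the conditional mean $\mu_x(\omega,q)\in[-1,1]$ of its next answer. Call the family *regular* if, whenever $i\in\mathcal J$, the prefix $x_{<i}$ is fixed, and $t(\omega)+t(q)\le256^i/8$, the function $x_{\ge i}\mapsto\mu_x(\omega,q)$ satisfies one of the following:

- it is constant;
- it is affine with values in $[-\frac12,\frac12]$, and the coefficient of each $x_k$ is at most $2\cdot16^{-k}\sqrt{t(q)}$ in absolute value.

**Lemma 3.** *Let $(\Lambda_x)$ be regular, and let $P_s=\mathbb E[\Lambda_x]$ with $x_j\sim\nu_{s_j}$ independently. Then $(P_s)$ has a simulator whose overhead is an absolute constant $K_0\ge1$.*

*Proof.* We use the simulator of Lemma 2. By conditioning on the strategy's randomness, we may assume that the strategy is deterministic. Let $t$ be its total price. Fix $i\in\mathcal J$ and put $\tau=256^i/8$.

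*Step 1: likelihood ratios.* Let the $n$th query have price $t_n$, conditional mean $\mu_n$ and answer $o_n$. Suppose that $t_1+\dots+t_n\le\tau$ and that the mean is non-constant in $x_{\ge i}$, with coefficients $\beta_{n,k}$. Then set

$$d_{n,k}=\frac{o_n\beta_{n,k}}{1+o_n\mu_n},\qquad k\ge i.$$

In all other cases set $d_{n,k}=0$. Under $\Lambda_x$, the answer $o$ has conditional probability $(1+o\mu_n)/2$. Hence the $d_{n,k}$ are martingale differences, with $|d_{n,k}|\le4\cdot16^{-k}\sqrt{t_n}$. Define

$$M_k=\sum_nd_{n,k},\qquad R(x,\omega)=6\sum_{k\ge i}|M_k|+26\cdot16^{-i}\sqrt{\min\{t,\tau\}}.$$

Burkholder's inequality (Burkholder, 1973) states that $\mathbb E|M_k|^3\lesssim\mathbb E[(\sum_nd_{n,k}^2)^{3/2}]$. Here $\sum_nd_{n,k}^2\le16\cdot256^{-k}\min\{t,\tau\}$. Averaging over $x$ and applying Minkowski's inequality gives

$$\mathbb E[R^3]\lesssim\mathbb E\big[\min\{t/256^i,1\}^{3/2}\big].\tag{8}$$

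If $t(\omega)\le\tau$ and $x'_{<i}=x_{<i}$, regularity gives

$$\Lambda_{x'}(\omega)=\Lambda_x(\omega)\prod_n(1+z_n),\qquad z_n=\sum_{k\ge i}d_{n,k}(x'_k-x_k).\tag{9}$$

Since $|x'_k-x_k|\le6$, we have $|\sum_nz_n|\le R$ and $\sum_nz_n^2\le R^2$, where $R=R(x,\omega)$.

*Step 2: moment matching.* Fix $\omega$ and $x_{<i}$. Let $\bar\Lambda_{s'}$ be the average of $\Lambda_x(\omega)$ over independent $x_k\sim\nu_{s'_k}$ for $k\ge i$. Put $\Delta=\max_{s'}(\bar\Lambda_s-\bar\Lambda_{s'})$. We claim that

$$\Delta\le\mathbb E_{x_{\ge i}}\Big[\Lambda_x(\omega)\big(40R(x,\omega)^3+\mathbf 1\{t(\omega)>\tau\}\big)\Big],\tag{10}$$

where the digits are drawn according to $s$. Since $\Delta\le\bar\Lambda_s$, this is immediate if $t(\omega)>\tau$, or if $R>1/2$ for every $x_{\ge i}$. It is also immediate for the empty history. We may thus assume that $0<t(\omega)\le\tau$, and that $R(x^*,\omega)\le1/2$ for some $x^*$ with the given prefix.

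Consider any $x$ with $R\le1/2$. For complex $w$ we have $|1+w|\le\exp(\operatorname{Re}w+|w|^2/2)$. The polynomial $\zeta\mapsto\prod_n(1+\zeta z_n)$ is therefore bounded by $e^{3/2}$ on the circle $|\zeta|=1/R$. By Cauchy's estimate, its coefficient of degree $r$ is at most $e^{3/2}R^r$ in absolute value.

It follows that the product in (9) is a polynomial of degree at most two in $x'$, plus a remainder of size at most $2e^{3/2}R^3\le9R^3$. The mean of that polynomial is the same for every $s'$, because $\nu_1$ and $\nu_{-1}$ share their first two moments. Hence

$$\Delta\le18R(x,\omega)^3\Lambda_x(\omega)\qquad\text{whenever }R(x,\omega)\le1/2.\tag{11}$$

Next consider $x$ with $R>1/2$. Apply (9) with base point $x^*$, and use $\log(1+z)\ge z-z^2$ for $|z|\le1/2$. This gives $\Lambda_x(\omega)\ge e^{-3/4}\Lambda_{x^*}(\omega)$. By (11) at $x^*$,

$$\Delta\le\tfrac94\Lambda_{x^*}(\omega)\le5\Lambda_x(\omega)\le40R(x,\omega)^3\Lambda_x(\omega).$$

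Averaging the two cases over $x_{\ge i}$ proves (10).

*Step 3: summing the payments.* We have $P_s(\omega)-U_{i-1}(\omega)\le\mathbb E_{x_{<i}}[\Delta]$. Lemma 2, (10) and (8) now give

$$\mathbb P(s_i\text{ is read})\le40\,\mathbb E[R^3]+\mathbb P(t>\tau)\lesssim\mathbb E\big[\min\{t/256^i,1\}^{3/2}\big].$$

Finally, splitting into two geometric series shows that $\sum_i256^i\min\{t/256^i,1\}^{3/2}\le3t$. The expected payment is therefore at most an absolute constant times $\mathbb E[t]$. ∎

## Appendix C. Proof of the Lower Bounds

### C.1 Encoding Signs in a Subtree

Fix an integer $L\ge1$, and take $\phi\in\{\pm1\}$, so that each inner law is specified by its mean. Let $\pi_v$ be the unconditional probability of node $v$. Give the root an auxiliary 1-Lipschitz link, which is used only in the analysis.

We say that a node $v$ of height $h$ *has amplitude* $a$ if the links at $v$ and its descendants can be chosen with the following property. For every finite interval $\mathcal J$ of integers greater than $hL$, we can associate to each $s\in\{\pm1\}^{\mathcal J}$ a random choice of the leaf means below $v$ such that:

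1. Almost surely, $\pi_vf_v(\gamma_v)=a\sum_{j\in\mathcal J}16^{-j}s_j$.
2. The resulting family of sources, whose queries are the leaves below $v$ at price 1 each, has a simulator with overhead $K_0^{h+1}$.

An amplitude can always be reduced by multiplying $f_v$ by a number in $[0,1]$.

A leaf $c$ has amplitude $\pi_c/4$. To see this, draw $x_j\sim\nu_{s_j}$ independently, set $\gamma_c=\sum_j16^{-j}x_j$, and use the link $F$. Property 1 is (5). The sources given $x$ are regular, so Lemma 3 gives property 2.

**Lemma 4.** *Suppose that the children of $v$ have amplitudes $a_c>0$, with $a=\sum_ca_c<\infty$. Then $v$ has amplitude*

$$\frac1{11000}\sum_ca_c\Big(1+\min\Big\{\log\frac a{a_c},L\Big\}\Big).$$

*Proof.* Number the children so that $a_1\ge a_2\ge\cdots$, padding with zeros if there are finitely many. For $g\ge0$, let group $g$ consist of the $2^g$ indices $2^g,\dots,2^{g+1}-1$. Reduce the amplitudes in group $g$ to their minimum $\alpha_g=a_{2^{g+1}-1}$. Put

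$$L_g=\min\{\lfloor g/8\rfloor,L\},\qquad W=\sum_g2^g\alpha_gL_g\le La.$$

We can switch off any child by setting all leaf means below it to zero, because every link vanishes at zero. Switching off all children but the first, and taking $f_v$ to be the identity, shows that $v$ has amplitude $a_1$. We next show that $v$ also has amplitude $W/4$ when $W>0$.

*Step 1: the encoding.* Switch off the groups with $\alpha_gL_g=0$. Given $\mathcal J=\{j_0,\dots,J\}$ and $s$, draw $x_i\sim\nu_{s_i}$ independently. Let $\mathcal J'=\{j_0-L,\dots,J-1\}$, which is an admissible interval for the children. For each remaining group $g$ and each $j\in\mathcal J'$, define

$$u_{g,j}=\sum_{i\in\mathcal J,\ j<i\le j+L_g}16^{j-i}x_i\in[-\tfrac15,\tfrac15].$$

Since $g-1\ge4L_g$, the number $2^{g-1}(1+u_{g,j})$ is an integer. We can therefore assign signs $s_{c,j}$ to the children in group $g$ so that their average is exactly $u_{g,j}$. Choose this assignment uniformly, and independently for different $(g,j)$ given $x$. We call it *urn* $(g,j)$.

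Given all these signs, let each remaining child $c$ independently encode its string $(s_{c,j})_{j\in\mathcal J'}$. Each digit $x_i$ enters exactly $L_g$ urns of group $g$, so

$$\pi_v\gamma_v=\sum_c\pi_cf_c(\gamma_c)=\sum_g2^g\alpha_g\sum_{j\in\mathcal J'}16^{-j}u_{g,j}=W\sum_{i\in\mathcal J}16^{-i}x_i.$$

The link $f_v(u)=bF(u/b)$ with $b=W/\pi_v$ now gives property 1 with amplitude $W/4$.

*Step 2: the urns are regular.* Given $x$, consider the source that answers query $(c,j)$ with $s_{c,j}$, at price $256^j$. A repeated query returns its earlier answer, so its conditional mean does not depend on $x$.

Suppose that $m$ entries of urn $(g,j)$ have been seen, with sum $S$. A new entry has conditional mean

$$\mu=\frac{2^gu_{g,j}-S}{2^g-m}.$$

On impossible histories we clip this expression to $[-1,1]$.

Fix $i$, and suppose that the total price, including the new query, is at most $256^i/8$. If $i>j+L_g$, then $\mu$ does not depend on $x_{\ge i}$. Otherwise

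$$m\le256^{i-j}/8\le256^{L_g}/8\le2^g/8.$$

In that case $\mu$ is affine in $x$, with $|\mu|\le\frac87(\frac15+\frac18)<\frac12$. The coefficient of $x_k$ is at most $\frac8716^{j-k}\le2\cdot16^{-k}\sqrt{256^j}$. The family is thus regular, and by Lemma 3 the urns can be simulated from $s$ with overhead $K_0$.

*Step 3: composing the simulators.* Answer leaf queries using the children's simulators, and answer their requests for signs using the urn simulator. Queries below a child that is switched off receive fair signs. Every simulator is exact, so the resulting answers have the required law.

Consider a strategy that makes $N$ leaf queries, with $\mathbb E[N]<\infty$. First let the children's simulators read from the actual urns, and condition on all the signs $s_{c,j}$. For any one child, the strategy together with the other children's simulators is a strategy with independent randomness. We can therefore apply property 2 to each child and sum. The children's total expected payment is at most $K_0^h\,\mathbb E[N]$.

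This payment is the total price of the urn queries. Its law is unchanged when the urns are replaced by their simulator. That simulator consequently pays at most $K_0^{h+1}\mathbb E[N]$ in expectation, which proves property 2.

*Step 4: comparison with entropy.* Draw a rank $r$ with probability $q_r=a_r/a$, and put $\Gamma=\lfloor\log_2r\rfloor$. Since $\log^+x\le x/e$,

$$\mathbb E\Big[\log^+\frac1{q_rr^2}\Big]\le\frac1e\sum_rr^{-2}\le1.$$

Using $\log r\le\Gamma+1$, we obtain

$$1+\mathbb E\min\{\log(1/q_r),L\}\le4+2\,\mathbb E\min\{\Gamma,L\}\le20\,\mathbb P(\Gamma\le8)+6\,\mathbb E[\min\{\Gamma,L\};\Gamma\ge9].$$

For the first term, $\mathbb P(\Gamma\le8)\le511a_1/a$. For the second, the ordering gives $2^g\alpha_g\ge\frac a2\mathbb P(\Gamma=g+1)$. Also $L_g\ge\min\{g+1,L\}/16$ when $g\ge8$. Thus

$$W\ge\frac a{32}\,\mathbb E[\min\{\Gamma,L\};\Gamma\ge9].$$

Combining these bounds gives

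$$\sum_ca_c\big(1+\min\{\log(a/a_c),L\}\big)\le10220\,a_1+192\,W\le11000\max\{a_1,W/4\}.$$

Since $v$ has amplitude $\max\{a_1,W/4\}$, the lemma follows. ∎

### C.2 The Lower Bound in Theorem 3

Choose $L=1+\lfloor(\log_{256}T)/D\rfloor$, so that $L\ge(\log T)/(6D)$. For every $u\ge0$,

$$1+\min\{u,L\}\ge\frac{1+\min\{u,\log T\}}{6D}.$$

By Lemma 4, (2) and induction, a node $v$ of height $h$ has amplitude $\frac14(66000D)^{-h}\pi_vA_v$. In particular, the root has amplitude $a\gtrsim\mathcal H_T(p)$.

Let $K=K_0^{D+1}$, and let $J$ be the least integer with $256^J\ge256^{D+1}KT$. Then $J>DL$ and $16^{-J}\gtrsim T^{-1/2}$. Encode a single sign $s$ at the root using $\mathcal J=\{J\}$, so that $f_{\rm root}(I)=a16^{-J}s$.

Run any algorithm of budget $T$ against the root's simulator. The sign is read with probability at most $KT/256^J\le1/2$. Couple the runs for $s=1$ and $s=-1$ by using the same randomness. Unless the sign is read, they return the same estimate $\hat I$. Hence, for at least one value of $s$,

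$$\mathbb E\big|f_{\rm root}(\hat I)-a16^{-J}s\big|\ge\tfrac12a16^{-J}.$$

The simulator is exact, so the same inequality holds when the algorithm runs on the random problem encoding $s$. Since $f_{\rm root}$ is 1-Lipschitz,

$$\mathbb E|\hat I-I|\ge\tfrac12a16^{-J}\gtrsim\mathcal H_T(p)/\sqrt T.$$

The links are deterministic, and the expectation averages over admissible inner laws. The supremum over those laws is at least as large. ∎

### C.3 The Lower Bounds in Theorems 1 and 2

For discrete $p$, the lower bound in Theorem 1 is the case $D=1$ of Theorem 3. For general $p$, partition the atomless part into cells of mass at most $1/T$, and restrict to problems that are constant on each cell. The resulting discrete law has the same value of $\mathbb E[\ell_T(y)]$.

For Theorem 2(a), first let $p$ be discrete. When $D=1$, the links constructed above are $f_c=(\alpha_g/a_c)F$, where $a_c=p_c/4$ and $g$ is the group containing $c$. They do not depend on $T$. One choice of links therefore gives the lower bound for all $T$, and $\mathbb E[\ell_T(y)]\to\infty$ if $H(p)=\infty$. If $p$ has an atomless part, first divide that part into countably many cells whose masses have infinite entropy.

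For Theorem 2(b), write $\ell_c=\ell_T(c)$ and $\|\ell\|=(\sum_cp_c\ell_c^2)^{1/2}$. At leaf $c$, let $\phi$ take the values $\pm\sigma_c$, where $\sigma_c=\ell_c/\|\ell\|$. Then $\mathbb E[\phi^2]=1$. With the link $\sigma_cF(\cdot/\sigma_c)$, the leaf has amplitude $a_c=p_c\sigma_c/4$.

Since $\ell_c\ge1$, we have $a_c/a\le p_c\ell_c$, where $a=\sum_ca_c$. Consequently

$$1+\min\{\log(a/a_c),\log T\}\ge\ell_c-\log\ell_c\ge\ell_c/2.$$

Lemma 4 gives the root an amplitude $\gtrsim\sum_cp_c\sigma_c\ell_c=\|\ell\|$. The argument of Appendix C.2 completes the proof. ∎

## Appendix D. Properties of the Nested Entropy

For $t\in[0,\infty]$, the function $\psi_t(x)=x(1+\min\{\log(1/x),t\})$ is nonnegative and concave on $[0,1]$. For a nonnegative sequence $w$ with sum $|w|$, put

$$\Phi_t(w)=\sum_c|w|\,\psi_t(w_c/|w|).$$

Set $\Phi_t(0)=0$, and set $\Phi_t(w)=\infty$ if $|w|=\infty$. Then (2) reads $A_v=\Phi_{\log T}((p_cA_c)_c)$.

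The function $\Phi_t$ is concave and positively homogeneous, and hence superadditive. As $\Phi_t(w)\ge|w|\ge0$, it is nondecreasing in $w$. It is also nondecreasing in $t$.

If $w^{(T)}$ increases to $w$, then $\Phi_{\log T}(w^{(T)})$ increases to $\Phi_\infty(w)$. This follows from monotonicity and Fatou's lemma when $|w|<\infty$, and from $\Phi_{\log T}(w^{(T)})\ge|w^{(T)}|$ otherwise. Induction on the height shows that $\mathcal H_T(p)$ increases to $\mathcal H_\infty(p)$, which proves the last claim of Theorem 3.

For (3), use the untruncated recursion, and let $H_v$ be the entropy of $(p_c)_{c\prec v}$. Applying superadditivity to $p_cA_c=p_c+p_c(A_c-1)$ gives

$$A_v\ge H_v+\sum_{c\prec v}p_cA_c.$$

The chain rule for entropy then yields the lower bound. Gibbs' inequality, $H(Q)\le\sum_cQ_c\log(1/p_c)$, gives

$$A_v\le\sum_{c\prec v}p_c\big(1+\log(1/p_c)\big)A_c.$$

Iterating this yields the upper bound. ∎
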